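\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\gs}{\Gamma^\star}
\newcommand{\rel}{\mathfrak{r}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\Sp}{span}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\corank}{corank}
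\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\re}{Re}

\title{Limits of transverse feedback linearization with partial
information for two-input systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local transverse feedback linearization with partial information asks for
functions of the measured output that have a well-defined relative degree
and a prescribed zero dynamics manifold. For one input, Nielsen
characterized solvability by two rank conditions, assuming that an
involutive closure is regular. We show that for two inputs the existence
of smooth solutions is undecidable. This holds for polynomial systems of a
fixed dimension and degree in which the corresponding closures are all
nonsingular and only one state is unmeasured. We also determine where
finite criteria stop. Consider regular two-input polynomial systems with a
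linear output and a linear invariant target. If the two transverse
controllability indices differ by at most two, then formal, smooth and
analytic solvability coincide and, in each dimension and degree, are
described by finitely many polynomial equations and inequations. For every
larger difference these statements fail.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A standard way to stabilize an invariant submanifold of a control system
is to realize it as the zero dynamics manifold of an output with
well-defined relative degree. The motion transverse to the submanifold is
then feedback equivalent to chains of integrators. This method, transverse
feedback linearization, was introduced for periodic orbits by Banaszuk and
Hauser~\cite{BanHau95}. When the whole state is measured, the local
problem is understood for any number of inputs: under regularity
assumptions, Nielsen and Maggiore~\cite{NieMag08} characterized
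solvability by finitely many rank conditions, and D'Souza and
Nielsen~\cite{DsoNie21} gave dual conditions and a procedure that
constructs the output.

For output feedback design, the linearizing output should be a function of
the measurements. This requirement leads to the problem of local
transverse feedback linearization with partial information (LTFLPI). The
main theorem of~\cite{Nie14} solves it for single-input systems. Provided
that one involutive closure is regular, two rank conditions are necessary
and sufficient. A remark after that theorem observes that the direct
multi-input generalization is only sufficient, and leaves necessity open.

Thus finite rank tests exist for several inputs with full information, and
for one input with partial information. In this paper we show that, under
regularity assumptions of the same kind, no such test covers both
features, and we find the threshold at which finite tests cease to exist.

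\subsection{Contributions}
Our results concern two-input polynomial systems with a linear output and
a linear invariant target, whose relevant involutive closures are regular.
Let $k_1\ge k_2$ be the transverse controllability indices. 1) For some
fixed dimension, degree and indices, smooth solvability of LTFLPI is
undecidable, and neither the solvable nor the unsolvable instances can be
enumerated (Theorem~\ref{thm:main}). 2) For every gap $k_1-k_2\ge3$ there
are examples separating formal, smooth and analytic solvability, and a
one-parameter family on which smooth solvability is not a semialgebraic
condition (Theorem~\ref{thm:large}). 3) The value three is sharp. If
$k_1-k_2\le2$, the three notions coincide, and solvability is a
constructible condition in each dimension and degree
(Theorem~\ref{thm:small}).

The first two results come from embedding a composite function problem, in
the sense of~\cite{BieMilPaw96}, into LTFLPI. The use of exponentials to
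produce map germs with badly behaved relations is due to
Osgood~\cite{Osg16} and Gabrielov~\cite{Gab71}, and
Paw{\l}ucki~\cite{Paw89} made such relations jump with a parameter.
Treating the exponents of a power series as Diophantine unknowns is an
idea of Denef and Lipshitz~\cite{DenLip84}. They use operators of higher
order, whose eigenvalues are arbitrary polynomials in the exponents. Here
the eigenvalues are affine in the exponents, and multiplication has to be
recovered in another way (Lemma~\ref{lem:code}). The third result uses
Gabrielov's rank theorem~\cite{Gab73} and its extension by Belotto da
Silva, Curmi and Rond~\cite{BCR22}. The recent undecidability theorems for
stability~\cite{Kor26},~\cite{SheLiuLiu26} concern trajectories over
unbounded time, whereas our obstruction lies in an arbitrarily small flow
box of a nonsingular foliation.

\section{Motivating example}
\label{sec:motivation}

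Consider the linear system on $\R^7$
\[
\dot\xi_1=\xi_2,\quad \dot\xi_2=\xi_3,\quad \dot\xi_3=u_1,\qquad
\dot\zeta=u_2,\qquad \dot\tau=\dot z_0=\dot z_1=0,
\]
with target $\gs=\{\xi=0,\ \zeta=0\}$ and six measurements
\[
y=\col\bigl(\xi_1,\ z_0,\ z_1,\ \xi_2+z_0e^{-\theta\tau},\
\xi_3+z_1e^{\tau},\ \zeta+\psi\bigr),\qquad
\psi=\int_0^\tau z_0e^{-\theta s}\exp(z_1e^s)\,ds .
\]
Here $\theta\in\R$ is a parameter. We want two functions of $y$ that
vanish on $\gs$ and have vector relative degree $(3,1)$ at the origin. The
first can be $y_1$. If $\theta$ is not a nonnegative integer, termwise
integration shows that the second can be
\[
y_6-\sum_{m\ge0}\frac{y_4y_5^m-y_2y_3^m}{m!\,(m-\theta)} .
\]

Now let $\theta=m$ be a nonnegative integer. The second function must have
nonzero derivative with respect to $y_6$. Solving for $y_6$ on $\gs$ would
express $\psi$ as a smooth function of
$(z_0,z_1,z_0e^{-m\tau},z_1e^\tau)$. Each Taylor coefficient of $\psi$ in
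$(z_0,z_1)$ would then be a finite linear combination of exponentials in
$\tau$. But the coefficient of $z_0z_1^m$ is $\tau/m!$. Hence the problem
is solvable exactly when $\theta\notin\{0,1,2,\dots\}$.

The output in this example is transcendental, and the arithmetic involved
is trivial. In Section~\ref{sec:main} we produce the same effect with
polynomial data, and replace the divisors $m-\theta$ by divisors that
encode an arbitrary Diophantine equation.

\section{Preliminaries}
This section fixes notation and states the results from logic and local
algebra that we use.

\subsection{Notation}
We write $\N=\{0,1,\dots\}$, $\iu=\sqrt{-1}$ and $r_+=\max(r,0)$.
Multi-indices, Lie derivatives $L_v$ and iterated brackets $ad_f^jg$ have
their usual meaning. Smooth means $C^\infty$. The involutive closure
$\inv(D)$ is the span of the generators of $D$ and all their iterated
brackets. A subset of $\R^m$ or $\C^m$ is \emph{constructible} if it is a
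finite Boolean combination of zero sets of polynomials.

\subsection{Diophantine sets}
A set $S\subseteq\N$ is $\Sigma^0_2$ if there is a decidable predicate $R$
such that $\ell\notin S$ is equivalent to
$\forall i\,\exists j\,R(\ell,i,j)$. Some $\Sigma^0_2$ sets are neither
recursively enumerable nor complements of recursively enumerable
sets~\cite{Soa87}.

\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich~\cite{Mat93}]
\label{thm:dprm}
For every recursively enumerable $E\subseteq\N^2$ there is a polynomial
$P$ with integer coefficients such that $(\ell,m)\in E$ if and only if
$P(\ell,m,\cdot)$ has a zero with coordinates in $\N$.
\end{theorem}

\subsection{Relations between power series}
Let $K$ be a field of characteristic zero, and let $\varphi$ be a
$q$-tuple of formal power series over $K$ without constant terms. A
\emph{relation} is a formal series $\Lambda$ in $q$ variables with
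$\Lambda\circ\varphi=0$. The relations form a prime ideal $\rel(\varphi)$.
Let $\corank\varphi$ be $q$ minus the rank of the Jacobian matrix of
$\varphi$ over the field of fractions. The height of $\rel(\varphi)$
always satisfies~\cite[Remark 2.5]{BCR22}
\begin{equation}
\label{eq:easy}
\hgt\rel(\varphi)\le\corank\varphi .
\end{equation}
When $K$ is an algebraic closure of $\C(t_1,\dots,t_r)$, we call a series
\emph{Eisenstein} if its coefficients lie in a finitely generated
$\C$-subalgebra of $K$. These are the Eisenstein series over
$\C[t_1,\dots,t_r]$ of~\cite{BCR22},~\cite{BCR23}.

\begin{theorem}[Rank theorem]
\label{thm:rank}
Suppose that equality holds in~\eqref{eq:easy}, and let $\Lambda$ be a
relation.
\begin{itemize}
\item[(a)] If $K=\R$ and $\varphi$ is convergent, then some convergent
relation has the same linear part as $\Lambda$.
\item[(b)] If $\varphi$ is Eisenstein, then some Eisenstein relation has
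the same linear part as $\Lambda$.
\end{itemize}
\end{theorem}

Part (a) is due to Gabrielov~\cite{Gab73}. For both parts
see~\cite[Theorem 1.1, Corollary 1.2, Remark 1.3]{BCR22}, and for (b)
also~\cite[Theorem 3.1]{BCR23}. We need this theorem only in
Section~\ref{sec:small}.

\section{Problem formulation}
\label{sec:problem}

We study systems
\[
\dot x=f(x)+g_1(x)u_1+g_2(x)u_2,\qquad y=h(x),\qquad x\in\R^n,\ y\in\R^p,
\]
near the origin, together with a target $\gs$ of dimension $0<n^\star<n$.
Following~\cite{NieMag08},~\cite{Nie14}, put
\[
\G_i=\Sp\{ad_f^jg_l:0\le j\le i,\ l=1,2\},\qquad \G_{-1}=\{0\},\qquad
\W=\ker dh .
\]

\begin{definition}
An \emph{instance of type $(k_1,k_2)$}, where $k_1\ge k_2\ge1$, consists
of polynomial vector fields $f,g_1,g_2$, a surjective linear map $h$, and
a linear subspace $\gs$ to which $f$ is tangent, such that
\begin{equation}
\label{eq:type}
\codim\bigl(\gs+\G_i(0)\bigr)=(k_1-i-1)_++(k_2-i-1)_+,\qquad -1\le i<k_1 .
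\end{equation}
Its \emph{gap} is $k_1-k_2$. It is \emph{regular} if the distributions
$\D_j=\inv(\G_{k_j-2}+\W)$, $j=1,2$, have constant dimension near the
origin.
\end{definition}

Condition~\eqref{eq:type} says that $k_1,k_2$ are the transverse
controllability indices and that $k_1+k_2=n-n^\star$. Regularity is the
hypothesis of the main theorem of~\cite{Nie14}, imposed for each index.

\medskip\noindent\textbf{LTFLPI problem.} Given an instance, find germs
$\lambda_1,\lambda_2$ at the origin such that
\begin{itemize}
\item[(S1)] each $\lambda_j$ is a function of $y$ and vanishes on $\gs$;
\item[(S2)] $L_v\lambda_j=0$ for every $v\in\G_{k_j-2}$;
\item[(S3)] the $2\times2$ matrix with entries
$L_{ad_f^{k_j-1}g_l}\lambda_j(0)$ is invertible.
\end{itemize}
We speak of \emph{smooth}, \emph{analytic} or \emph{formal} solutions
according to the class of the $\lambda_j$. The Taylor series of a smooth
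solution is a formal solution.
\medskip

Conditions (S2) and (S3) say that $(\lambda_1,\lambda_2)$ has vector
relative degree $(k_1,k_2)$. Nothing is lost by prescribing this value,
since the chain lengths in any transverse normal form are the transverse
controllability indices~\cite[Theorem 3.1, Lemma 4.3]{NieMag08}. For a
solution, the functions $L_f^i\lambda_j$ with $0\le i<k_j$ have
independent differentials at $0$, and $\G_{k_j-2-i}$ annihilates
$L_f^i\lambda_j$~\cite[Lemmas 4.1.2 and 5.1.1]{Isi95}. These functions
vanish on $\gs$ because $f$ is tangent to $\gs$. The proofs of these facts
are algebraic, and apply to formal solutions over any field of
characteristic zero.

\section{Main result}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $S\subseteq\N$ be a $\Sigma^0_2$ set. There are integers $n,k$ and
instances $I_\ell$, $\ell\in\N$, of type $(k,2)$ on $\R^n$ with $p=n-1$,
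with the following properties. All data have integer coefficients. Only
$g_2$ depends on $\ell$, and it does so affinely. For every $\ell$,
\begin{itemize}
\item[(a)] $\inv(\G_i)$ and $\inv(\G_i+\W)$ are nonsingular on $\R^n$ for
all $i\ge0$;
\item[(b)] the full information problem has a global polynomial solution;
\item[(c)] LTFLPI has a formal solution;
\item[(d)] LTFLPI has a smooth solution if and only if $\ell\in S$.
\end{itemize}
In particular, for some fixed dimension, degree and type, smooth
solvability of regular instances with integer coefficients is
undecidable, and neither answer is semidecidable.
\end{theorem}

We first construct a class of regular instances, then relate their
solvability to resonances, and finally choose the resonances.

\subsection{A class of regular systems}
Let $\F$ be $\R$ or $\C$, let $N\ge1$, and let $\mu=(\mu_0,\dots,\mu_N)$
be polynomials in a real variable $a$ with coefficients in $\F$. Identify
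$\F^{N+1}$ with $\R^d$. For $z=(z_0,\dots,z_N)\in\F^{N+1}$ define
\[
X(a,z)=\col\Bigl(\bigl(\mu_0+\textstyle\sum_{j=1}^N\mu_jz_j\bigr)z_0,\
\mu_1z_1,\ \dots,\ \mu_Nz_N\Bigr),\qquad c(z)=\re z_0 .
\]
We view $X$ as a vector field on $\R^d$ with parameter $a$. Put $k=d+3$
and $n^\star=2d+3$. The system $\Sigma_\mu$ has $n=3d+8$ states,
\[
\xi\in\R^k,\qquad\zeta\in\R^2,\qquad
\eta=(a,\tau,z,w)\in\R\times\R\times\R^d\times\R^{d+1},
\]
and dynamics
\begin{equation}
\label{eq:model}
\begin{aligned}
&\dot\xi_j=\xi_{j+1}\quad(j<k),\qquad\dot\xi_k=u_1,\qquad
\dot\zeta_1=\zeta_2,\qquad\dot\zeta_2=u_2,\\
&\dot\eta=\col\bigl(\xi_k^2,\xi_k^3,\dots,\xi_k^{n^\star+1}\bigr)
+\col\bigl(0,\ \xi_2,\ -\xi_2X,\ X,\ -c\bigr)\,u_2 .
\end{aligned}
\end{equation}
The last two blocks $X,-c$ form the $w$-component. The target is
$\gs=\{\xi=0,\zeta=0\}$. The output is
$y=(\xi_1,\xi_k,\zeta_2,a,\tau,z,\bar z,\bar\zeta,\bar w)$, where
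\[
\begin{aligned}
\bar z&=z+\col(\xi_3,\dots,\xi_{k-1})+\xi_2\col(w_1,\dots,w_d),\\
\bar\zeta&=\zeta_1+\xi_2w_{d+1},\qquad
\bar w_j=w_j+\xi_2^{\,j}\xi_k\quad(1\le j\le d+1).
\end{aligned}
\]
The map $x\mapsto(y,\xi_2)$ is independent of $\mu$, and both it and its
inverse are polynomial with integer coefficients. We call $(y,\xi_2)$ the
\emph{output coordinates}. In them $h$ is linear and
\[
\gs=\{\xi_1=\xi_2=\xi_k=\zeta_2=\bar\zeta=0,\ \bar z=z\}.
\]
The $(\xi,\zeta)$-subsystem consists of two chains of integrators, so
$\Sigma_\mu$ is an instance of type $(k,2)$ with $p=n-1$. The pair
$(\xi_1,\zeta_1)$ solves the full information problem globally.

\begin{lemma}
\label{lem:regular}
For $\Sigma_\mu$, the distributions $\inv(\G_i)$ and $\inv(\G_i+\W)$,
$i\ge0$, are nonsingular on $\R^n$. In output coordinates,
\begin{equation}
\label{eq:D}
\inv(\G_0+\W)=\Sp\{\partial_{\xi_2},\partial_{\xi_k},\partial_{\zeta_2},
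\partial_{\bar w_1},\dots,\partial_{\bar w_{d+1}},Y\},\qquad
Y=\partial_\tau-X\cdot\partial_z-c\,\partial_{\bar\zeta}.
\end{equation}
\end{lemma}

\begin{proof}
In output coordinates $\W=\Sp\{\partial_{\xi_2}\}$ and
\[
g_1=\partial_{\xi_k}+\sum_{j=1}^{d+1}\xi_2^{\,j}\partial_{\bar w_j},\qquad
g_2=\partial_{\zeta_2}+\xi_2Y+\col(X,-c)\cdot\partial_{\bar w}.
\]
The fields listed in~\eqref{eq:D} commute, are independent everywhere, and
span a distribution containing $\G_0+\W$. Conversely, repeated brackets of
$g_1$ with $\partial_{\xi_2}$ show that the closure contains
$\partial_{\bar w_{d+1}},\dots,\partial_{\bar w_1}$, hence
$\partial_{\xi_k}$. It contains $Y=[\partial_{\xi_2},g_2]$, hence
$\partial_{\zeta_2}$. This proves~\eqref{eq:D}.

For the other closures we use the coordinates of~\eqref{eq:model}. The
fields $g_1=\partial_{\xi_k}$ and $g_2$ are independent and commute, so
$\inv(\G_0)=\G_0$ is nonsingular. Repeated brackets of $g_1$ with
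\[
[g_1,f]=\partial_{\xi_{k-1}}
+\sum_{l=1}^{n^\star}(l+1)\xi_k^{\,l}\partial_{\eta_l}
\]
put every $\partial_{\eta_l}$ in $\inv(\G_1)$. Modulo these directions,
the fields $ad_f^jg_l$ are those of the two chains. Therefore
\[
\inv(\G_i)=\Sp\{\partial_\eta,\ \partial_\zeta,\
\partial_{\xi_j}\ (j\ge k-i)\},\qquad i\ge1 .
\]
Finally, $\W$ is spanned by
\[
V=\partial_{\xi_2}-\sum_{j=1}^dw_j\partial_{\xi_{j+2}}
-w_{d+1}\partial_{\zeta_1}+V',
\]
where $V'$ depends only on $(\xi_2,\xi_k)$ and has no $\xi_1$- or
$\xi_2$-component. Thus $[V,\partial_{w_j}]=\partial_{\xi_{j+2}}$ for
$j\le d$. It follows that $\inv(\G_i+\W)$ equals $\ker d\xi_1$ for
$1\le i\le k-2$, and equals $T\R^n$ for $i\ge k-1$.
\end{proof}

\subsection{Resonances}
For $\alpha\in\N^N$ put
\[
\Delta_\alpha(a)=\mu_0(a)+\sum_{j=1}^N\alpha_j\mu_j(a).
\]
A real or complex number is a \emph{resonance} if it is a zero of some
$\Delta_\alpha$.

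\begin{proposition}
\label{prop:res}
The following statements hold for $\Sigma_\mu$.
\begin{itemize}
\item[(a)] If $0$ is not a resonance, there is a formal solution.
\item[(b)] There is a smooth solution if, for some
$\varepsilon,C,\kappa>0$,
\begin{equation}
\label{eq:dioph}
|\Delta_\alpha(a)|\ge C(1+|\alpha|)^{-\kappa}\qquad
(\alpha\in\N^N,\ -\varepsilon\le a\le\varepsilon).
\end{equation}
\item[(c)] If $0$ is in the closure of the real resonances, there is no
smooth solution.
\item[(d)] If $\F=\R$ and $0$ is in the closure of the complex resonances,
there is no analytic solution.
\end{itemize}
\end{proposition}

\begin{proof}
Since $f(0)=0$, we have $ad_f^jg_l(0)=(-df_0)^jg_l(0)$. In the coordinates
of~\eqref{eq:model} this gives $ad_f^{k-1}g_1(0)=\pm\partial_{\xi_1}$,
$ad_f^{k-1}g_2(0)=0$ and $ad_fg_2(0)=-\partial_{\zeta_1}$. So (S3) is
equivalent to
\begin{equation}
\label{eq:S3}
\partial_{\xi_1}\lambda_1(0)\ne0,\qquad
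\partial_{\zeta_1}\lambda_2(0)\ne0 .
\end{equation}
Define
\[
m_\alpha(z)=z_0\,e^{-(z_1+\dots+z_N)}\,
\frac{z_1^{\alpha_1}\cdots z_N^{\alpha_N}}{\alpha!}.
\]
Then $L_Xm_\alpha=\Delta_\alpha m_\alpha$ and $\sum_\alpha m_\alpha=z_0$,
and $m_\alpha$ vanishes to order $|\alpha|+1$ at $z=0$.

For (a) and (b), let
\[
U(a,z)=\re\sum_\alpha\frac{m_\alpha(z)}{\Delta_\alpha(a)} .
\]
In case (a) this is a well-defined formal series. In case (b), each
derivative of $1/\Delta_\alpha$ is bounded on $[-\varepsilon,\varepsilon]$
by a polynomial in $|\alpha|$. On a bounded set, each derivative of
$m_\alpha$ is $O(C_1^{|\alpha|}/\alpha!)$ for some $C_1$. The series
therefore converges with all its derivatives, and $U$ is smooth. In both
cases $L_XU=c$. Set
\[
\lambda_1=\xi_1,\qquad\lambda_2=\bar\zeta+U(a,\bar z)-U(a,z).
\]
These functions satisfy (S1) and~\eqref{eq:S3}, and $\lambda_1$ satisfies
(S2). Since $L_Y\lambda_2=-c+L_XU=0$, formula~\eqref{eq:D} gives (S2) for
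$\lambda_2$.

For (c), let $\Phi_\tau$ be the flow of $X$, with $a$ suppressed from the
notation. Explicitly,
\[
\Phi_\tau(z)=\col\Bigl(\sum_\alpha e^{\Delta_\alpha\tau}m_\alpha(z),\
e^{\mu_1\tau}z_1,\dots,e^{\mu_N\tau}z_N\Bigr).
\]
Put
\begin{equation}
\label{eq:psi}
\psi(a,\tau,z)=\int_0^\tau c(\Phi_s(z))\,ds
=\re\sum_\alpha m_\alpha(z)\int_0^\tau e^{\Delta_\alpha s}\,ds .
\end{equation}
The flow property gives $\partial_\tau\Phi_\tau=d\Phi_\tau\,X$ and
$\partial_\tau\psi-L_X\psi=c$. Hence
\[
\xi_1,\quad a,\quad\bar z,\quad\Phi_\tau(z),\quad\bar\zeta+\psi
\]
are $2d+3$ independent first integrals of the
distribution~\eqref{eq:D}, which has codimension $2d+3$.

Suppose that there is a smooth solution. By (S1) and (S2), $\lambda_2$ is
a smooth function of these first integrals. By~\eqref{eq:S3}, its
derivative with respect to the last one is nonzero at $0$. Restricting to
$\gs$ and using the implicit function theorem, we obtain a smooth germ $F$
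such that
\begin{equation}
\label{eq:composite}
\psi(a,\tau,z)=F\bigl(a,z,\Phi_\tau(z)\bigr)
\end{equation}
for all small $(a,\tau,z)$. Fix a resonance $a$ in this range, and expand
both sides at $z=0$ in the real coordinates of $z$.

Let $\mathcal E$ be the complex span of the functions $e^{\gamma\tau}$,
$\gamma\in\C$. It is closed under products and conjugation. The Taylor
coefficients of $\Phi_\tau$ lie in $\mathcal E$, and $\Phi_\tau(0)=0$. By
the chain rule, the Taylor coefficients of the right side
of~\eqref{eq:composite} lie in $\mathcal E$. So do those of the terms
of~\eqref{eq:psi} with $\Delta_\alpha(a)\neq0$, and only finitely many
terms contribute to each coefficient. The remaining terms add up to
\[
\tau\,\re m,\qquad m=\sum_{\Delta_\alpha(a)=0}m_\alpha .
\]
The function $m$ is not identically zero and vanishes at $0$. It is real
if $\F=\R$ and holomorphic if $\F=\C$. In either case $\re m$ has a
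nonzero Taylor coefficient. Thus $\tau$ agrees on an interval with an
element of $\mathcal E$. This is impossible: every element of $\mathcal E$
is annihilated by a constant coefficient differential operator with simple
characteristic roots, and $\tau$ is not.

For (d), no real parts are taken and $F$ is analytic.
Identity~\eqref{eq:composite} extends to small complex $a$, and the same
argument applies.
\end{proof}

For polynomials with Gaussian integer coefficients, cases (b) and (c) are
exhaustive. This follows from an estimate of Liouville type.

\begin{lemma}
\label{lem:liouville}
If all $\mu_j$ lie in $\Z[\iu][a]$ and $0$ is not in the closure of the
real resonances, then~\eqref{eq:dioph} holds for some
$\varepsilon,C,\kappa>0$.
\end{lemma}

\begin{proof}
Choose an integer $m\ge1$ such that $[-1/m,1/m]$ contains no resonance. On
the real line, $Q=|\Delta_\alpha|^2$ is a polynomial with integer
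coefficients. Its degree is at most some $D\ge1$ independent of $\alpha$,
and its coefficients are bounded by $H=O((1+|\alpha|)^2)$. If its minimum
on the interval is attained at an endpoint, that minimum is at least
$m^{-D}$.

Otherwise the minimum is $Q(b)$, where $b$ is a root of the nonzero
polynomial $Q'$. The leading coefficient $q$ of $Q'$ satisfies
$1\le|q|\le DH$, and all roots of $Q'$ have modulus at most $1+DH$. So
$q^DQ(b)$ is a nonzero algebraic integer of degree at most $D$, whose
conjugates are bounded by a fixed polynomial in $H$. The product of the
conjugates has modulus at least one. Hence $1/Q(b)$ is also bounded by a
fixed polynomial in $H$.
\end{proof}

\subsection{Diophantine equations as resonances}
A real zero of $\Delta_\alpha$ is a common zero of its real and imaginary
parts. If the real part is irreducible over $\mathbb{Q}$, a common zero
forces it to divide the imaginary part. Divisibility imposes many
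nonlinear equations on $\alpha$ at once.

\begin{lemma}
\label{lem:code}
Let $S\subseteq\N$ be $\Sigma^0_2$. There are
$\mu_0,\dots,\mu_N\in\Z[\iu][a]$, with $\mu_0$ affine in $\ell\in\N$ and
the others independent of $\ell$, such that $0$ is never a resonance, and
$0$ is in the closure of the real resonances if and only if $\ell\notin S$.
\end{lemma}

\begin{proof}
Write $\ell\notin S$ as $\forall i\,\exists j\,R(\ell,i,j)$. The set
$E=\{(\ell,m):\forall i\le m\ \exists j\ R(\ell,i,j)\}$ is recursively
enumerable, and its section $E_\ell$ is finite exactly when $\ell\in S$.
Apply Theorem~\ref{thm:dprm} and introduce new unknowns for products, as
in Skolem's reduction. This gives a system of equations of degree at most
two in $v_1,\dots,v_{\nu-1}\in\N$ for which $E_\ell$ is the set of values
of $v_1$ on solutions. We may assume that $\ell$ occurs only in one
equation, $v_2-\ell=0$. Add two unknowns and the equations
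\[
v_0=v_1+\dots+v_{\nu-1},\qquad v_\nu=v_0v_1 .
\]
Call the whole system $P_1=\dots=P_J=0$, and its solution set
$V_\ell\subseteq\N^{\nu+1}$. On $V_\ell$ the quantity
$\beta(v)=\max_{j\ge1}v_j/(v_0+1)$ lies between $v_1/2$ and $\max(1,v_1)$.
Consequently
\begin{equation}
\label{eq:beta}
\ell\in S\iff\beta\text{ is bounded on }V_\ell .
\end{equation}

Let $\alpha\in\N^N$ consist of $v=(v_0,\dots,v_\nu)$ and further entries
$v_{ij}$, $0\le i\le j\le\nu$. For a polynomial $P$ of degree at most two
in $v$, let $[P]$ be the affine function of $\alpha$ obtained by replacing
each monomial $v_iv_j$ by $v_{ij}$. Put $e_j=2^j-1$. The sums $e_i+e_j$
with $i\le j$ are distinct. With $L=2e_\nu+J+1$, define
\[
s_v=4v_0+2-2\sum_{j=1}^\nu v_ja^{e_j},\qquad A_v=a^L-s_v,\qquad
B_\alpha=[s_v^2]-a^{2L}+\sum_{r=1}^J[P_r]\,a^{2e_\nu+r}.
\]
The polynomial $\Delta_\alpha=A_v+\iu B_\alpha$ is affine in $\alpha$. It
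therefore defines $\mu_0,\dots,\mu_N$, with the stated dependence on
$\ell$. Since $A_v(0)\ne0$, the number $0$ is not a resonance.

By Eisenstein's criterion at the prime $2$, the polynomial $A_v$ is
irreducible over $\mathbb{Q}$ for every $v$. Thus $A_v$ and $B_\alpha$
have a common root if and only if $A_v$ divides $B_\alpha$. Modulo $A_v$
we have $a^{2L}\equiv s_v^2$, so
\[
B_\alpha\equiv\sum_{i\le j}c_{ij}(v_{ij}-v_iv_j)\,a^{e_i+e_j}
+\sum_{r=1}^J[P_r]\,a^{2e_\nu+r}
\]
with nonzero integers $c_{ij}$. The exponents on the right are distinct
and smaller than $L$. Hence $A_v$ divides $B_\alpha$ exactly when
$v_{ij}=v_iv_j$ for all $i\le j$ and $v\in V_\ell$. The real resonances
are therefore the real roots of the polynomials $A_v$ with $v\in V_\ell$.

It remains to locate these roots. They solve
\[
a^L+2\sum_{j=1}^\nu v_ja^{e_j}=4v_0+2 .
\]
A root with $|a|\le1$ satisfies
$2(v_0+1)\le|a|\bigl(1+2\nu\beta(v)(v_0+1)\bigr)$, and so
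$|a|\ge1/(1+\nu\beta(v))$. On the other hand, there is always a positive
root, and it satisfies $\beta(v)\,a^{e_j}\le2$ for an index $j$ attaining
the maximum in $\beta(v)$. Thus the real resonances approach $0$ if and
only if $\beta$ is unbounded on $V_\ell$. Now use~\eqref{eq:beta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\F=\C$ and $\mu$ from Lemma~\ref{lem:code}, and let $I_\ell$ be
$\Sigma_\mu$ in output coordinates. Its coefficients are integers, and
$\mu_0$ enters only $g_2$, affinely. Part (a) is Lemma~\ref{lem:regular},
and (b) was noted before that lemma. Part (c) follows from
Proposition~\ref{prop:res}(a). If $\ell\in S$, then
Lemma~\ref{lem:liouville} and Proposition~\ref{prop:res}(b) give a smooth
solution. If $\ell\notin S$, Proposition~\ref{prop:res}(c) excludes one.
\end{proof}

\begin{remark}
For one input, solvability forces $T\gs+\inv(\G_{n-n^\star-2}+\W)$ to have
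constant dimension along $\gs$ near the base point~\cite{Nie14}. For
$\Sigma_\mu$, formula~\eqref{eq:D} shows that $T\gs+\inv(\G_0+\W)$ has
smaller dimension where $z=0$ than where $\re z_0\neq0$. One can exclude
our examples by assuming that this dimension is constant, but the solvable
ones show that such an assumption is not necessary for solvability.
\end{remark}

\subsection*{Example}
Take $\F=\R$, $N=1$, $\mu_0=-\theta$ and $\mu_1=1$. Then
$X=\col((z_1-\theta)z_0,\,z_1)$ and $\Delta_m=m-\theta$. These are the
divisors of Section~\ref{sec:motivation}. They now arise in a regular
polynomial instance with $14$ states, $13$ linear measurements and type
$(5,2)$. Passing to polynomial data has raised the gap from two to three.
Theorem~\ref{thm:small} below shows that this increase cannot be avoided.

\section{Extensions and applications}
We now find the smallest gap at which finite criteria fail.
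Section~\ref{sec:large} applies Proposition~\ref{prop:res} to every gap of
at least three, and Section~\ref{sec:small} gives the matching positive
result.

\subsection{Gap at least three}
\label{sec:large}

\begin{theorem}
\label{thm:large}
For every $k\ge5$, the regular instances of type $(k,2)$ with $p=n-1$
include
\begin{itemize}
\item[(a)] one with a formal solution but no smooth solution;
\item[(b)] one with a smooth solution but no analytic solution;
\item[(c)] a family, affine in $\theta\in\R$, that has a smooth solution
exactly when $\theta\notin\N$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\F=\R$, $N=k-4$ and $\mu_1=\dots=\mu_N$. Choose $\mu_0$ and $\mu_1$
so that $\Delta_\alpha$ equals, respectively,
\[
1-|\alpha|a,\qquad 1+|\alpha|a^2,\qquad|\alpha|-\theta .
\]
In the first case the resonances are the numbers $1/m$, $m\ge1$. In the
second they are $\pm\iu/\sqrt m$, and $\Delta_\alpha\ge1$ on $\R$. In the
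third, every $a$ is a resonance if $\theta\in\N$, and $|\Delta_\alpha|$ is
bounded away from zero otherwise. Apply Lemma~\ref{lem:regular} and
Proposition~\ref{prop:res}.
\end{proof}

\begin{remark}
Part (c) rules out every finite list of rank conditions of the kind used
in~\cite{NieMag08} and~\cite{Nie14}. Indeed, any family of iterated
brackets of $f$, $g_1$, $g_2$ and constant fields consists of vector
fields polynomial in $(x,\theta)$. By Hilbert's basis theorem, finitely
many of them have the same span as the whole family at every $(x,\theta)$.
The dimensions of such spans, and of their sums and intersections with
$T\gs$, are therefore semialgebraic functions of $(x,\theta)$. By the
Tarski--Seidenberg theorem, finitely many conditions on these dimensions,
imposed at $0$, near $0$, or near $0$ in $\gs$, define a semialgebraic set
of $\theta$. The set $\R\setminus\N$ is not semialgebraic.
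\end{remark}

\subsection{Gap at most two}
\label{sec:small}

\begin{theorem}
\label{thm:small}
Let $k_1-k_2\le2$.
\begin{itemize}
\item[(a)] A regular instance of type $(k_1,k_2)$ that has a formal
solution has an analytic solution.
\item[(b)] Fix $n$, $h$, $\gs$ and a bound on the degrees of $f,g_1,g_2$.
The coefficient vectors of the regular instances of type $(k_1,k_2)$ that
have a smooth solution form a constructible set.
\end{itemize}
\end{theorem}

For the proof we allow instances over any field $K$ of characteristic
zero. Regularity then means that the brackets generating $\D_j$ have the
same rank at $0$ as over $K(x)$. Put $\Oo=K[[x]]$, and regard
distributions as $\Oo$-modules of derivations.

Consider a regular instance and fix $j$. After splitting the coordinates
as $x=(x',s)$, the module $\D_j$ has a basis
$v_i=\partial_{s_i}+b_i(x)\cdot\partial_{x'}$, where the $b_i$ are
rational and defined at $0$. These fields commute, by involutivity. The
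Lie series
\[
\pi_j=\sum_\gamma\frac{(-s)^\gamma}{\gamma!}L_v^\gamma x'
\]
gives coordinates $(\pi_j,s)$ in which $v_i=\partial_{s_i}$. It converges
when $K=\R$. For any $K$, its coefficients lie in a finitely generated
$\mathbb{Q}$-algebra. Let $\varphi_j=\pi_j|_{\gs}$. Then (S1) and (S2) are
together equivalent to
\begin{equation}
\label{eq:relation}
\lambda_j=\Lambda_j\circ\pi_j,\qquad\Lambda_j\in\rel(\varphi_j),
\end{equation}
and (S3) depends only on the linear parts of $\Lambda_1,\Lambda_2$.

\begin{lemma}
\label{lem:height}
If a regular instance over $K$ with gap $\delta\le2$ has a formal
solution, then $\hgt\rel(\varphi_j)=\corank\varphi_j$ for $j=1,2$.
\end{lemma}

\begin{proof}
By~\eqref{eq:easy} it suffices to bound the heights from below. If
$\delta\ge1$, then~\eqref{eq:type} gives $\corank\varphi_1\le1$, and
$\Lambda_1$ is a nonzero relation. If $\delta=0$, then $\D_1=\D_2$. So we
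need only treat $j=2$. We drop this subscript from $\D,\pi,\varphi$, and
write $\G=\G_{k_2-2}$ and $\rel=\rel(\varphi)$.

\emph{Step 1: the corank.} Put $\sigma_i=L_f^i\lambda_1$ and
\[
I=(\lambda_1,\lambda_2,\sigma_1,\dots,\sigma_\delta)\subset\Oo .
\]
The generators have independent differentials, vanish on $\gs$, and are
annihilated by $\G$. So $I$ is the prime ideal of a formal submanifold
$M\supseteq\gs$ of codimension $\delta+2$ to which $\G$ is tangent.
By~\eqref{eq:type}, $T_0M=\gs+\G(0)$. Choose generators of $\G$ that span
a complement of $\gs$ in $T_0M$, and apply their formal flows successively
to the points of $\gs$. This parametrizes $M$. Since $\pi$ is constant
along these flows, $\pi|_M$ and $\varphi$ have the same corank.

Let $e$ be the rank, over the fraction field of $\Oo/I$, of the family of
rows $(L_v\sigma_1,\dots,L_v\sigma_\delta)$ with $v\in\D$. As $\D=\ker
d\pi$ annihilates $\lambda_1$ and $\lambda_2$, the generic codimension of
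$TM+\D$ along $M$ is $\delta+2-e$. Hence
\[
\corank\varphi=\delta+2-e .
\]
The functions $\lambda_1,\lambda_2$ give two elements of $\rel$ with
independent linear parts, so $\hgt\rel\ge2$. This finishes the proof if
$e=\delta$.

Assume from now on that $e<\delta$, so that $e\le1$. Then the rows with
$v\in\W$ already have rank $e$. Otherwise they would all vanish modulo $I$
while $e=1$. But then $\W$ and $\G$ would preserve $I$, so would their
brackets, and $e$ would be zero. This is the only use of $\delta\le2$.

\emph{Step 2: eliminating the unmeasured states.} Take linear coordinates
$x=(y,\omega)$, and put $A=K[[y]]$ and $\pp=I\cap A$. Because $f$ is
polynomial, the generators of $I$ lie in $A[\omega]$. Let $R$ be the
quotient of the local ring $A[\omega]_{(y,\omega)}$ by these generators.
Its completion is $\Oo/I$. So $R$ is a domain of dimension $n-\delta-2$
that contains $A/\pp$ and has the same residue field.

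The Jacobian of the generators with respect to $\omega$ has rank $e$
modulo $I$. In characteristic zero this means that $R$ has transcendence
degree $n-p-e$ over $A/\pp$. Complete Noetherian local rings are
universally catenary, so the dimension formula
applies~\cite[Theorems 15.6 and 29.4]{Mat86}. It reads
\[
n-\delta-2=(p-\hgt\pp)+(n-p-e).
\]
Thus $\hgt\pp=\delta+2-e=\corank\varphi$.

\emph{Step 3: from $\pp$ to relations.} Let $\Oo'$ be the localization of
$\Oo$ at $I$, and put $I'=I\Oo'$ and $\D'=\Oo'\D$. By the end of Step 1,
every $v\in\D'$ can be written as
\begin{equation}
\label{eq:split}
v=v'+\sum_ic_i\partial_{\omega_i},\qquad c_i\in\Oo',\qquad
v'(I')\subseteq I' .
\end{equation}
Fix $P\in\pp$. We claim that $v_1\cdots v_rP\in I'$ for all
$v_1,\dots,v_r\in\D'$. This is clear for $r=0$. For $r\ge1$,
apply~\eqref{eq:split} to $v_1$. The term $v'v_2\cdots v_rP$ lies in $I'$
by induction. Since $\partial_{\omega_i}P=0$,
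\[
\partial_{\omega_i}v_2\cdots v_rP
=\sum_{l=2}^rv_2\cdots[\partial_{\omega_i},v_l]\cdots v_rP .
\]
Each summand involves $r-1$ fields of $\D'$, so it lies in $I'$ by
induction. This proves the claim.

Return to the coordinates $(\pi,s)$. Since $I'\cap\Oo=I$, the claim gives
$\partial_s^\gamma P\in I$ for all $\gamma$. Write $P=\sum_\beta
P_\beta(\pi)s^\beta$. Ideals of $\Oo$ are closed in the $(x)$-adic
topology, so
\[
\beta!\,P_\beta(\pi)=\sum_\gamma\frac{(-s)^\gamma}{\gamma!}\,
\partial_s^{\beta+\gamma}P\in I .
\]
Elements of $I$ vanish on $\gs$, so every $P_\beta$ is a relation. Hence
$\pp\Oo\subseteq\rel\Oo$. Adjoining formal variables preserves heights,
and we conclude that $\hgt\rel\ge\hgt\pp=\corank\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
For (a), use Lemma~\ref{lem:height} and Theorem~\ref{thm:rank}(a) to
replace each $\Lambda_j$ in~\eqref{eq:relation} by a convergent relation
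with the same linear part.

For (b), let $\Theta$ be the complex vector space of coefficient vectors
of triples $(f,g_1,g_2)$ that obey the degree bound and have $f$ tangent
to $\gs$. Call a point of $\Theta$, over $\C$ or an extension field,
\emph{good} if it is a regular instance of type $(k_1,k_2)$ with a formal
solution over that field. Conditions (S1) and (S2) are linear, and the
determinant in (S3) is bilinear in $(\lambda_1,\lambda_2)$. Hence formal
solvability is unaffected by field extension. By (a), the set in (b)
consists of the real points of $\Theta$ that are good. It is therefore
enough to show that the good points form a constructible subset of
$\Theta$.

By Noetherian induction, it suffices to find in each irreducible
subvariety $Z\subseteq\Theta$ a nonempty Zariski open set whose points are
all good or all not good. Type and regularity are determined by finitely
many ranks, and each of these takes its generic value on a nonempty open
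set. So we may assume that the generic point of $Z$, and all points of an
open set, are regular instances of type $(k_1,k_2)$.

Suppose first that the generic point is not good. For each $j$, conditions
(S1) and (S2) are homogeneous linear equations over $\C[Z]$, each
involving finitely many Taylor coefficients of $\lambda_j$. Let $T_j$ be
the space of differentials at $0$ of their solutions over $\C(Z)$. The
determinant in (S3) vanishes on $T_1\times T_2$. By linear duality, each
of the finitely many linear forms defining $T_j$ is a finite combination
of the equations. On a nonempty open subset of $Z$ these combinations can
be specialized, and the defining forms keep their rank. There, the
differentials of all solutions of (S1) and (S2) lie in the specializations
of $T_1$ and $T_2$, so (S3) fails.

Suppose now that the generic point is good, and let $K$ be an algebraic
closure of $\C(Z)$. The series $\pi_j$ and $\varphi_j$ are Eisenstein. By
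Lemma~\ref{lem:height} and Theorem~\ref{thm:rank}(b), there is a solution
whose coefficients lie in a finitely generated $\C[Z]$-algebra
$A'\subset K$. Enlarge $A'$ so that the determinant in (S3) is a unit. By
Chevalley's theorem, evaluation at each point of a nonempty open subset of
$Z$ extends to a homomorphism $A'\to\C$. Applying it to the coefficients
gives a formal solution at that point.
\end{proof}

\begin{remark}
The rational points of a constructible set form a decidable set: expand
each defining polynomial in a $\mathbb{Q}$-basis of the span of its
coefficients. So no undecidable family as in Theorem~\ref{thm:main} exists
with gap at most two. We do not claim that the conditions in
Theorem~\ref{thm:small}(b) can be computed from the dimension and degree.
\end{remark}

\section{Conclusions}
Regularity of the involutive closures reduces the single-input LTFLPI
problem to rank conditions, but it does not do so for two inputs. For
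regular polynomial systems with a linear output and a linear invariant
target, smooth solvability has a finite algebraic description in each
dimension and degree when the transverse controllability indices differ by
at most two. Such a description fails for every larger gap, and for some
fixed gap the problem is undecidable. That gap comes from a universal
Diophantine equation and is large. We do not know whether undecidability
already occurs at gap three.

\end{document}
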